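\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage{sectsty}
\allsectionsfont{\bfseries\sffamily}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\ab}{\overline{a}}
\newcommand{\xb}{\overline{x}}
\newcommand{\rwr}{\mathrm{(RWR)}}

\begin{document}

\begin{center}
\textsf{\textbf{\Large Regression with Residuals by Substitution:\\[3pt]
One Short Proof for Linear, Log-linear, Probit and Cox Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When treatments and covariates evolve together, regression coefficients can be given a causal meaning by first replacing each covariate with its residual given the past. Bates, Kennedy, Tibshirani, Ventura and Wasserman proved this for linear, log-linear, probit and Cox regression by invoking the g-formula and evaluating its multiple integral model by model. We show that neither step is needed. A single identity covers all the models: to obtain the counterfactual mean, substitute the desired treatment into the regression function, leave the observed residuals alone, and average. The reason is that the substituted regression function and the counterfactual outcome differ by a variable whose conditional mean vanishes at the last time point, and this zero propagates back to the start. The argument rests on the tower rule and uses no covariate densities and no change of variables.
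\end{abstract}

\section{Introduction}

In a longitudinal study, a covariate is often both a consequence of earlier treatment and a confounder of later treatment. An ordinary regression is then biased whether or not the covariate is included. Regression with residuals resolves the dilemma by including only the part of the covariate that the past does not predict. The central result of \citet{bates2022}, their Propositions 1, 2, 4, 5 and 6, is that the resulting treatment coefficients are causal parameters in four standard regression families. We derive all five propositions from one short argument that starts at the identification conditions.

\subsection{Motivating example}
\label{sec:example}

Let $A_1=\pm1$ be a fair coin and let $U$ be an independent, unobserved standard normal variable. Set $X_2=A_1+U$, draw a binary $A_2$ with a probability in $[1/4,3/4]$ that depends on $X_2$, and let $Y=e^U$. Treatment has no effect, yet a log-linear regression finds $Y=\exp\{-A_1+X_2\}$. In terms of the residual $\Xt_2=X_2-A_1$, it finds $Y=\exp\{\Xt_2\}$, with the correct treatment coefficients of zero.

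It is tempting to explain this by saying that treatment does not affect the residual. The assumptions do not imply that. If instead $X_2=A_1+A_1U$ and $Y=e^{A_1U}$, the observed distribution is the same, but switching $A_1$ reverses the sign of every subject's residual. The method is still right, since every counterfactual mean is $e^{1/2}$. We will show that one may compute means \emph{as if} the residuals were unaffected.

\subsection{Related work}

The g-formula is due to \citet{robins1986}, and \citet{gill2001} extended it to continuous variables. Regression with residuals was introduced by \citet{almirall2010} for structural nested mean models, and the linear case was understood before \citet{bates2022}; see also \citet{wodtke2020}. For the three nonlinear propositions, the only proofs we know are those of \citet{bates2022}. Each starts from the g-formula and shifts the variables in a $T$-fold integral of conditional densities.

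Our ingredients have clear precedents. Building an observable variable that mimics a counterfactual in conditional mean, and verifying this by backward induction, is the method of \citet{robins1994} for structural nested models; see \citet{vansteelandt2014} for a review. Step 2 of our proof is an induction of that kind. Holding noise fixed while changing the treatment is the usual recipe for counterfactuals in structural causal models \citep[Chapter 7]{pearl2009}, and \citet[Lemma 1]{buesing2019} observe that averaging such counterfactuals gives the interventional distribution. Our identity is an analogue in which the residuals need not be structural noise. Averaging a nonlinear function over residuals also recalls the smearing estimate of \citet{duan1983}. Finally, the Gaussian average of a probit curve is classical \citep[e.g.,][]{zeger1988}, and we compute it with the same latent variable as \citet{bates2022}.

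\subsection{Our contribution}

We compare the counterfactual outcome directly with the regression function evaluated at the target treatment and the \emph{observed} residuals. The induction then has no formula to carry along, only the statement that something is zero. This one argument replaces the g-formula, its four separate evaluations, and the separate least squares analysis of the Gaussian case. A reader who grants the g-formula, as the original proofs do, needs only the first of our two steps (Remark~\ref{rem:g}).

Section~\ref{sec:setting} sets out the assumptions. Section~\ref{sec:main} proves the identity and states its consequence for each model. The few lines needed to read off those consequences are in Appendix~\ref{app:proofs}.

\section{What has to be proved?}
\label{sec:setting}

\subsection{Notation}

A subject's data are $X_1,A_1,\dots,X_T,A_T,Y$, in time order, where $X_t$ is a covariate vector, $A_t$ is a treatment and $Y$ is the outcome. Bars denote histories, so $\Ab_t=(A_1,\dots,A_t)$ and $\Ab=\Ab_T$. Let $H_t=(\Xb_t,\Ab_{t-1})$ be everything that precedes $A_t$, and write
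\[
\E_t[\,\cdot\,]=\E[\,\cdot\mid \Xb_t,\Ab_t]=\E[\,\cdot\mid H_t,A_t],\qquad \E_0=\E .
\]
Fix a treatment sequence $\ab$, with counterfactual outcome $Y^{\ab}$. The target is
\[
\psi(\ab)=\E[Y^{\ab}].
\]
Covariates and outcomes are taken to be integrable, except for survival times, which enter only through indicators. The \emph{identification conditions} are no interference, positivity and no unmeasured confounding. Appendix~\ref{app:id} states them for discrete and for continuous treatments.

\subsection{Modeling with residuals}

The residuals are $\Xt=(\Xt_1,\dots,\Xt_T)$, where
\[
\Xt_t=X_t-\E_{t-1}X_t .
\]
Thus $\Xt_1,\dots,\Xt_t$ are functions of $H_t$, and $\E_t\Xt_s=0$ for $s>t$. The covariates can be rebuilt one at a time from $(\Xt,\Ab)$, so conditioning on $(\Xt,\Ab)$ is the same as conditioning on $(\Xb,\Ab)$. Each outcome model specifies the function $m$ in
\begin{equation}
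\label{eq:model}
\E[Y\mid \Xb,\Ab]=m(\Ab,\Xt).
\end{equation}

For the nonlinear models, \citet{bates2022} also assume a \emph{location model}: given the past, $X_t$ is a function of the past plus noise with a fixed distribution. Equivalently, each $\Xt_t$ is independent of $(\Xb_{t-1},\Ab_{t-1})$. Since the past determines the earlier residuals, it follows that for every $t\ge0$,
\begin{equation}
\label{eq:indep}
(\Xb_t,\Ab_t),\ \Xt_{t+1},\ \dots,\ \Xt_T\quad\text{are mutually independent.}
\end{equation}
The location model is \emph{Gaussian} if $\Xt_t\sim\mathcal N(0,\Sigma_t)$ for each $t$. In that case, \eqref{eq:indep} with $t=0$ gives, for any coefficients $\lambda=(\lambda_1,\dots,\lambda_T)$,
\begin{equation}
\label{eq:sigma}
\lambda^\top\Xt\sim\mathcal N(0,\sigma^2),\qquad \sigma^2=\sum_{t}\lambda_t^\top\Sigma_t\lambda_t .
\end{equation}
For scalar covariates with residual variances $\sigma_t^2$, this is $\sigma^2=\sum_t\lambda_t^2\sigma_t^2$.

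\section{The causal estimand by substitution}
\label{sec:main}

\subsection{One identity for all models}

\begin{proposition}[Substitution]
\label{prop:main}
Let the identification conditions and \eqref{eq:model} hold. Suppose that either
\begin{itemize}
\itemsep0pt
\item[(a)] $m(\ab,\cdot)$ is affine, or
\item[(b)] $m(\ab,\cdot)$ is nonnegative and the location model holds.
\end{itemize}
Then
\begin{equation}
\label{eq:main}
\psi(\ab)=\E\big[m(\ab,\Xt)\big].
\end{equation}
\end{proposition}

The expectation in \eqref{eq:main} is over the residuals as they occur in the observed data. The following proof contains all of the causal reasoning in this paper.

\medskip
\begin{proof}
Put
\[
M=m(\ab,\Xt),\qquad D_t=\E_t\big[Y^{\ab}-M\big].
\]
Because $M$ is integrable or nonnegative, these conditional means exist in $[-\infty,\infty)$ and obey the tower rule. We must show that $D_0=0$.

\smallskip
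\noindent\emph{Step 1: for $t\ge1$, $D_t$ is a function of $H_t$ alone.}
For $\E_tY^{\ab}$, this follows from no unmeasured confounding. To compute $\E_tM$, keep $\Xt_1,\dots,\Xt_t$ and average out the later residuals. In case (a) they are replaced by zero. In case (b) they are averaged over a fixed distribution, by \eqref{eq:indep}. Either way the result is a function of $\Xt_1,\dots,\Xt_t$, and hence of $H_t$.

\smallskip
\noindent\emph{Step 2: $D_t=0$ on the event $B_t=\{\Ab_t=\ab_t\}$.}
On $B_T$ we have $Y^{\ab}=Y$ and $M=\E_TY$, so $D_T=0$ there. Suppose the claim holds for some $t\ge1$. Within $B_{t-1}$, the variable $D_t$ then vanishes when $A_t=a_t$. By positivity this value is possible after every history, and by Step 1 the value of $A_t$ does not matter. So $D_t=0$ on all of $B_{t-1}$. That event is known at time $t-1$, so $D_{t-1}=\E_{t-1}D_t=0$ on $B_{t-1}$.

\smallskip
\noindent Since $B_0$ is the whole sample space, $D_0=0$.
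\end{proof}

\begin{remark}
\label{rem:g}
\upshape
\citet{bates2022} note that the method targets the g-formula even when the identification conditions fail. This follows from the part of Step 1 about $M$, which makes no causal assumption. Using the conditional distributions that the model specifies, let $v_t$ be the value of $\E_tM$ at the history $(\xb_t,\ab_t)$. Since $\E_tM$ does not involve $A_t$, the tower rule gives
\[
v_T=\E[Y\mid\Xb=\xb,\Ab=\ab],\qquad
v_{t-1}=\int v_t\;P(dx_t\mid \xb_{t-1},\ab_{t-1}).
\]
This recursion defines the g-formula, whose value is therefore $v_0=\E[m(\ab,\Xt)]$.
\end{remark}

\paragraph{Why are there two cases?}
An affine $m$ sees only the conditional means of the residuals, which are zero by construction. A nonlinear $m$ also sees their spread, which treatment may change. For instance, modify Section~\ref{sec:example} so that $A_1\in\{1,2\}$, $X_2=A_1U$ and $Y=e^{X_2}$. Then $m=\exp\{\Xt_2\}$ has no treatment term, but $\psi(\ab)=\exp\{a_1^2/2\}$. So the location model cannot simply be dropped from (b).

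\subsection{Linear model}

Suppose that
\begin{equation}
\label{eq:linear}
\E[Y\mid\Xb,\Ab]=\alpha+\beta^\top\Ab+\lambda^\top\Xt ,
\end{equation}
with no model for the covariates. The population regression-with-residuals coefficient is
\[
\beta^{\rwr}=\argmin_{b}\,\min_{c,\,l}\ \E\big(Y-c-b^\top\Ab-l^\top\Xt\big)^2 .
\]
As in \citet{bates2022}, this definition presumes finite second moments and a unique minimizing $b$. The next statement contains their Propositions 1 and 2.

\begin{proposition}[Linear and Gaussian linear models]
\label{prop:linear}
Let the identification conditions hold.
\begin{itemize}
\itemsep0pt
\item[(i)] Under \eqref{eq:linear}, $\psi(\ab)=\alpha+\beta^\top\ab$ and $\beta^{\rwr}=\beta$.
\item[(ii)] If the data $(A_1,X_2,A_2,Y)$ are centered and jointly Gaussian, then
\[
\psi(a_1,a_2)=\beta_1^{\rwr}a_1+\beta_2^{\rwr}a_2 ,
\]
whether or not the regression includes an intercept.
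\end{itemize}
\end{proposition}

\subsection{Log-linear model}

The remaining three propositions carry the same numbers as their counterparts in \citet{bates2022}. First suppose that
\begin{equation}
\label{eq:loglinear}
\E[Y\mid\Xb,\Ab]=\exp\{\alpha+\beta^\top\Ab+\lambda^\top\Xt\}.
\end{equation}

\begin{proposition}[Log-linear model]
\label{prop:loglinear}
Under the identification conditions, the location model and \eqref{eq:loglinear},
\[
\psi(\ab)=\exp\{\alpha'+\beta^\top\ab\},\qquad\text{where}\quad
\alpha'=\alpha+\log\E\, e^{\lambda^\top\Xt}\in\mathbb R .
\]
\end{proposition}

Averaging over the residuals changes only the intercept.

\subsection{Gaussian-probit model}

Next let $Y$ be binary, let $\Phi$ be the standard normal distribution function, and suppose that
\begin{equation}
\label{eq:probit}
P(Y=1\mid\Xb,\Ab)=\Phi\big(\alpha+\beta^\top\Ab+\lambda^\top\Xt\big).
\end{equation}

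\begin{proposition}[Probit model]
\label{prop:probit}
Under the identification conditions, the Gaussian location model and \eqref{eq:probit},
\[
\psi(\ab)=\Phi\left(\frac{\alpha+\beta^\top\ab}{\sqrt{1+\sigma^2}}\right),
\]
with $\sigma^2$ as in \eqref{eq:sigma}.
\end{proposition}

The causal coefficients are thus $\beta/\sqrt{1+\sigma^2}$.

\subsection{Cox proportional hazards model}

Finally, let $Y$ be a survival time whose conditional hazard at $y$ is $h_0(y)\exp\{\beta^\top\Ab+\lambda^\top\Xt\}$. With $\Lambda_0(y)=\int_0^yh_0(u)\,du$, this means that
\begin{equation}
\label{eq:cox}
P(Y\ge y\mid\Xb,\Ab)=\exp\Big\{-\Lambda_0(y)\,e^{\beta^\top\Ab+\lambda^\top\Xt}\Big\}.
\end{equation}

\begin{proposition}[Cox model]
\label{prop:cox}
Under the identification conditions, the location model and \eqref{eq:cox}, for every $y$,
\[
P(Y^{\ab}\ge y)=\E\exp\Big\{-\Lambda_0(y)\,e^{\beta^\top\ab+Z}\Big\},\qquad Z=\lambda^\top\Xt .
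\]
If the location model is Gaussian, then $Z\sim\mathcal N(0,\sigma^2)$, with $\sigma^2$ as in \eqref{eq:sigma}.
\end{proposition}

The counterfactual survival curve is that of a random-effects Cox model with the same $\beta$. The random effect may be taken to be the subject's own residual score $\lambda^\top\Xt$.

\section{Discussion}

Regression with residuals works because $m(\ab,\Xt)$ shares two properties with $Y^{\ab}$. Given the past, no treatment helps to predict its mean, and among subjects who followed $\ab$ it has the same conditional mean as $Y$. These two properties determine the overall mean.

The link function plays no part in this reasoning. Under the location model, \eqref{eq:main} therefore also gives the exact estimand for logistic regression and for nonnegative mean models with interactions between treatments and residuals. Like the propositions of \citet{bates2022}, our statements concern population quantities under correctly specified models. We have not revisited the sampling theory of the fitted coefficients.

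\appendix

\section{Identification conditions}
\label{app:id}

Let $\pi_t(\cdot\mid H_t)$ be the conditional mass function or density of $A_t$. For the sequence $\ab$ under study, we assume the following.
\begin{itemize}
\itemsep0pt
\item[(C1)] \emph{No interference.} $Y^{\ab}=Y$ on the event $\{\Ab=\ab\}$.
\item[(C2)] \emph{Positivity.} $\pi_t(a_t\mid H_t)>0$ for each $t$.
\item[(C3)] \emph{No unmeasured confounding.} Given $H_t$, the variables $Y^{\ab}$ and $A_t$ are independent, for each $t$.
\end{itemize}
These are the conditions of \citet{bates2022}, except that they ask for a uniform lower bound in (C2).

\paragraph{Discrete treatments.}
All assumptions and equalities are read almost surely, and the covariates may have any distribution. Written with null sets, the use of positivity in Step 2 is as follows. The event $N=B_{t-1}\cap\{D_t\ne0\}$ is determined by $H_t$, and the induction hypothesis gives
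\[
0=P(N\cap\{A_t=a_t\})=\E[\mathbf 1_N\,\pi_t(a_t\mid H_t)].
\]
By (C2), $P(N)=0$.

\paragraph{Continuous treatments.}
If $\{\Ab=\ab\}$ is a null event, almost sure assumptions say nothing about $\psi(\ab)$: one can reset $Y^{\ab}$ to any constant off that event without violating (C1)--(C3). Any identification result, the g-formula included, must then refer to specified versions of the conditional distributions; see \citet{gill2001}. We use the reading that is implicit whenever a regression model is evaluated at $\ab$.

Fix a conditional distribution for each of $X_1,A_1,\dots,X_T,A_T,(Y,Y^{\ab})$ given its predecessors. In a Gaussian model, take the usual Gaussian ones. Define conditional laws and means given a history by integrating over the later variables, so that the tower rule holds pointwise. The assumptions, including the models and integrability, are required at every history whose treatments have positive conditional density. In particular, (C3) says that the law of $Y^{\ab}$ given $(H_t,A_t)=(h,a)$ is the same for all $a$ with $\pi_t(a\mid h)>0$, and (C2) says that $a_t$ is one of these values. The proof of Proposition~\ref{prop:main} then applies as written, history by history. Alternatively, under any regularity conditions that justify the g-formula, Remark~\ref{rem:g} gives the same conclusion.

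\section{Proofs}
\label{app:proofs}

\begin{proof} (Proposition~\ref{prop:linear})\quad
(i) Proposition~\ref{prop:main}(a) and $\E\Xt=0$ give $\psi(\ab)=\alpha+\beta^\top\ab$. The conditional mean \eqref{eq:linear} minimizes squared error among all functions of $(\Xb,\Ab)$, so $\beta^{\rwr}=\beta$.

(ii) Conditional means of centered Gaussian variables are linear. Hence $X_2=\Xt_2+\kappa A_1$ with $\kappa=\mathrm{Cov}(A_1,X_2)/\mathrm{Var}(A_1)$, and $\E[Y\mid A_1,X_2,A_2]$ is linear in $(A_1,\Xt_2,A_2)$. This is \eqref{eq:linear} with $X_1$ constant and $\alpha=0$, so (i) applies.
\end{proof}

\begin{proof} (Proposition~\ref{prop:loglinear})\quad
Proposition~\ref{prop:main}(b) gives $\psi(\ab)=e^{\alpha+\beta^\top\ab}\;\E\,e^{\lambda^\top\Xt}$. The last factor is positive, and it is finite because $\psi(\ab)$ is.
\end{proof}

\begin{proof} (Proposition~\ref{prop:probit})\quad
Let $W\sim\mathcal N(0,1)$ be independent of $\Xt$. Proposition~\ref{prop:main}(b) gives
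\[
\psi(\ab)=\E\,\Phi\big(\alpha+\beta^\top\ab+\lambda^\top\Xt\big)=P\big(W-\lambda^\top\Xt\le\alpha+\beta^\top\ab\big),
\]
and $W-\lambda^\top\Xt\sim\mathcal N(0,1+\sigma^2)$ by \eqref{eq:sigma}.
\end{proof}

\begin{proof} (Proposition~\ref{prop:cox})\quad
The outcome $\mathbf 1\{Y\ge y\}$, with counterfactual $\mathbf 1\{Y^{\ab}\ge y\}$, inherits (C1)--(C3), and its regression function is \eqref{eq:cox}. Proposition~\ref{prop:main}(b) gives the stated formula, and \eqref{eq:sigma} gives the law of $Z$ in the Gaussian case.
\end{proof}

\end{document}
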